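# THE BEST SCRAMBLE OF A NET, WITH AND WITHOUT BOX FOLDING

Claude

*Autonomous unpublished manuscript*

Scrambled nets integrate smooth functions on $[0,1]^d$ with a root mean squared error (RMSE) of $O(n^{-3/2+\varepsilon})$. Owen's box folding improves this to $O(n^{-3/2-1/d+\varepsilon})$, and his experiments suggest further gains from changing the scramble. We study how far such a change can go for $(q,m,d)$-nets in base 2, not necessarily digital, with $q$ and $d\ge2$ fixed. A scramble may depend on the net, apply any nested permutations to the first $m$ digits, and choose the later digits freely.

For integrands with $\alpha\ge2$ mixed derivatives in each variable, every net has an unbiased scramble with RMSE $O(n^{-3/2-(\alpha-1)d/(3d-2)+\varepsilon})$, using no reflected points. For large enough $q$, there are nets on which no scramble has a better worst case exponent. If the scramble is followed by box folding and $\alpha=2$, then the best exponent available on all nets is at most $11/6+2/(3d)$, with equality for $d\ge4$. The hard nets are random halves of a box fold.

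**1. Introduction.** Let $I=\int_{[0,1]^d}f(x)\,dx$ be estimated by $\hat I=n^{-1}\sum_{i=1}^nf(x_i)$, where the $x_i$ form a scrambled $(q,m,d)$-net. Nested uniform scrambling gives an RMSE of $O(n^{-3/2+\varepsilon})$ for smooth $f$ [9]. Owen [11] improved the rate by local antithetic sampling. His box folding replaces each point by its $2^d$ mirror images within a small box. It attains $O(n^{-3/2-1/d+\varepsilon})$ when $f$ has two mixed derivatives in each variable, and this holds for all nets of bounded quality $q$.

Antithetic effects can also come from the scramble. For $d=1$, the affine striped matrix (ASM) scramble [10] attains $O(n^{-2})$ without extra points. In the experiments of [11], ASM scrambling followed by box folding did best, and that combination was left without theory. This raises two questions. How far can the rate for box folding be improved by changing the scramble? And are the reflections needed at all?

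We study these questions for arbitrary nets in base 2 with $d\ge2$, and we let the scramble be designed for the net. Without folding, the best worst case rate that can be guaranteed for mixed smoothness $\alpha\ge2$ turns out to be
$$
n^{-3/2-(\alpha-1)d/(3d-2)+o(1)}.\tag{1}
$$
The upper bound holds for every fixed $q$, and the lower bound holds once $q$ exceeds a constant depending on $d$. Thus each derivative after the first adds $d/(3d-2)$ to the exponent. For $\alpha=2$, scrambling alone matches the exponent of [11] when $d=2$ and beats it when $d\ge3$. Its gain stays above $1/3$ in every dimension.

With box folding and $\alpha=2$, we show that no choice of scrambles guarantees an exponent above $11/6+2/(3d)$. We attain that exponent for $d\ge4$. For $d=2,3$ we attain only the exponent 2, and a gap remains. The RMSE exponents for $\alpha=2$ are as follows.

| $d$ | Box folding as in [11] | Best scramble, no folding | Best scramble, then box folding |
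|---|---|---|---|
| 2 | $2$ | $2$ | between $2$ and $13/6$ |
| 3 | $11/6$ | $27/14$ | between $2$ and $37/18$ |
| 4 | $7/4$ | $19/10$ | $2$ |
| 5 | $17/10$ | $49/26$ | $59/30$ |
| $\to\infty$ | $3/2$ | $11/6$ | $11/6$ |

Faster rates are known for digital nets, meaning those constructed linearly over a finite field. Dick [4] attains $O(n^{-\alpha-1/2+\varepsilon})$ by interlacing the digits of a scrambled digital net of dimension $\alpha d$. Pan [12] obtains such rates from medians of linearly scrambled digital nets, and Goda [7] studies symmetrized digital nets. Our lower bound shows that the net property alone cannot give scrambling the rate of [4] and [12]. Doignies et al. [5] optimize nested permutations numerically. We know of no earlier determination of the best rate over all scrambles.

Two ideas in the upper bound have antecedents elsewhere. Moving points slightly to make an equal weight rule exact on a large space is the approach of Bondarenko, Radchenko and Viazovska [2] to spherical designs. Preserving marginal distributions and linear constraints along a martingale is the idea behind the cube method of Deville and Tillé [3].

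The paper is organized as follows. Section 2 gives notation. Section 3 introduces half folded nets, and Section 4 proves that no scramble of them beats the rates above. Section 5 collects estimates for piecewise polynomials under nested uniform scrambling. Section 6 uses them to construct the scrambles. Section 7 discusses the scope of the results.

**2. Background and notation.** Throughout, $n=2^m$ and $d\ge2$. Superscripts denote components of points. We write $\|\cdot\|$ for the $L^2$ norm of a function or the Euclidean norm of a vector, and $\mathrm{RMS}(X)=(EX^2)^{1/2}$. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on fixed parameters such as $d$, $q$, $\alpha$ and the $\delta$ introduced later. In the proofs, $m$ is sufficiently large.

2.1. *Nets and scrambles.* An interval of level $k$ has the form $[t2^{-k},(t+1)2^{-k})$. A box $\mathbb B_{\kappa,\tau}$ of shape $\kappa=(k_1,\dots,k_d)$ is a product of intervals with levels $k_j$ and translations $t_j$. Put $|\kappa|=\sum_jk_j$. A *cell* is a box of shape $(m,\dots,m)$.

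The points $a_1,\dots,a_n$ form a $(q,m,d)$-net if every box of shape $\kappa$ with $|\kappa|\le m-q$ contains exactly $n2^{-|\kappa|}$ of them. We call the net *digital* if the binary digits of $a_i$ are $\mathbb F_2$-linear functions of those of $i-1$. Sobol's construction gives digital nets for all large $m$, with $q$ depending only on $d$; see [8].

A *nested permutation* $\pi$ of $[0,1)$ acts on the first $m$ digits. It keeps or flips digit $k$ according to an arbitrary function of the preceding $k-1$ digits, and it leaves the digits after the $m$th unchanged. It maps each interval of level $k$ onto an interval of level $k$. There are fewer than $2^{2^k}$ possible actions on the first $k$ digits. We apply $\Pi=(\pi_1,\dots,\pi_d)$ componentwise.

DEFINITION 1. A *scrambled copy* of $a_1,\dots,a_n$ is a list, in any order, of points $x_i$ such that for some $\Pi$, each $x_i$ lies in the cell of $\Pi a_i$. A *scramble* of the net is a probability distribution on its scrambled copies. It is *unbiased* if each listed point is $U[0,1)^d$.

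A scrambled copy of a $(q,m,d)$-net is a $(q,m,d)$-net. Nested uniform, random linear and ASM scrambling all satisfy Definition 1. Suppose that each one-dimensional projection has one point in each interval of level $m$, as for Sobol' nets. Then choosing the later digits freely is the same as continuing the nested permutations to all digits.

2.2. *Box folding and smoothness.* Let $\mathcal R_k$ reflect each interval of level $k$ about its center, and put $F_kg=(g+g\circ\mathcal R_k)/2$. As in Theorem 4 of [11], take integers $r_1\ge\dots\ge r_d\ge r_1-1$ that sum to $m-q$. The box folded integrand and estimate are
$$
\tilde f=(F_{r_1}\otimes\dots\otimes F_{r_d})f,\qquad \tilde I=\frac1n\sum_{i=1}^n\tilde f(x_i).
$$

For an integer $\alpha\ge2$, call $f$ *$\alpha$-smooth* if $\partial^\nu f$ is continuous on $[0,1]^d$ for every $\nu\in\{0,\dots,\alpha\}^d$. Put $\|f\|_{\alpha,p}=\max_\nu\|\partial^\nu f\|_{L^p}$. The doubly smooth functions of [11] are those with $\alpha=2$. Our upper bounds use $p=2$ and our lower bounds use $p=\infty$, so both apply to either norm.

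2.3. *Multiresolution.* Let $A_k$ average a univariate function over each interval of level $k$. Put $\Delta_0=A_0$ and $\Delta_k=A_k-A_{k-1}$. The tensor products are $A_\kappa$ and $\Delta_\kappa$. Let $\kappa^-$ have components $k_j^-=\max(k_j-1,0)$. Then $|\Delta_\kappa g|$ is constant on boxes of shape $\kappa^-$, and $|\Delta_\kappa g|\le A_{\kappa^-}|g|$.

DEFINITION 2. An *atom* on an interval $J$ of level $l$ is a function that vanishes off $J$, is bounded by 1 in absolute value, and oscillates by at most $2^{l-k}$ on each interval of level $k\ge l$. An atom on a box is a product of atoms on its sides.

Let $G\ge0$ be constant on boxes of shape $\rho$. A function $g$ is *regular of shape $\rho$ with envelope $G$* if, on each such box $B$, it is a sum of $O(1)$ atoms on $B$ with coefficients $O(G(B))$.

Write $R_\rho=2^{\max_j\rho_j}$. Two facts follow directly from the definition. First, a product of regular functions is regular with shape $\rho\vee\rho'$, the componentwise maximum, and envelope $GG'$. Second, if $R_\rho\le n$, then $g$ oscillates by $O(R_\rho G/n)$ on a cell, and averaging $g$ over cells with a product weight preserves its shape and envelope.

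LEMMA 1. *Let $g$ be regular of shape $\rho$ with envelope $G$. Then*
$$
|\Delta_\kappa g|\lesssim2^{|\rho|-|\kappa|}A_{\kappa^-}G.\tag{2}
$$
*If $|\rho|\le m-q$ and $x_1,\dots,x_n$ is a $(q,m,d)$-net, then*
$$
\frac1n\sum_i|\Delta_\kappa g(x_i)|\lesssim2^{|\rho|-|\kappa|}\int G,\qquad
\Bigl|\frac1n\sum_ig(x_i)-\int g\Bigr|\lesssim\frac{m^d2^{|\rho|}}n\int G.\tag{3}
$$

PROOF. Let $\chi$ be an atom on an interval $J$ of level $l$. Then $|\Delta_k\chi|\le2^{l-k+1}A_{k^-}1_J$. For $k\le l$ this follows from $|\chi|\le1_J$, and for $k>l$ it follows from the oscillation bound. Taking products and sums gives (2).

The function $A_{\kappa^-}G$ is constant on boxes of shape $\rho$, so the net integrates it exactly. This gives the first part of (3). Finally, $\sum_\kappa\Delta_\kappa g$ converges uniformly to $g$, and the terms with $|\kappa|\le m-q$ are integrated exactly. Summing over the other terms gives the second part. □

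2.4. *Random signs.* Besides Hoeffding's inequality, we use three standard facts about independent uniform signs $\xi_a=\pm1$.

- A polynomial $Y$ of degree at most $d$ in the signs has $(E|Y|^p)^{1/p}\le(p-1)^{d/2}\mathrm{RMS}(Y)$ for $p\ge2$ (Bonami [1]).
- If at least $N$ coefficients have $|b_a|\ge\beta$, then $\sum_a\xi_ab_a$ falls in any given open interval of length $2\beta$ with probability at most $N^{-1/2}$ (Erdős [6]).
- If $Y=\sum_a\xi_ab_a$ has variance at most $v$, then $E\exp(Y^2/(4v))\le\sqrt2$. This holds because its even moments are at most those of $N(0,v)$.

**3. Half folded nets.** The $2^d$ corners of a box split by parity into two sets that have the same projections on any $d-1$ coordinates. We use this to place order $n$ independent choices into a net.

Let $m_0=m-d+1$, let $P_0$ be a digital $(q_0,m_0,d)$-net with $q_0$ fixed, and put $q=q_0+d-1$. With $r_j$ as in Section 2.2, set
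$$
\ell_1=r_1+3,\qquad\ell_j=r_j-1\quad(j\ge2).
$$
For $v\subseteq\{1,\dots,d\}$, obtain $a^{[v]}$ from $a$ by flipping digits $\ell_j+1,\dots,m$ of $a^j$ for each $j\in v$. Write $\bar a$ for the result of flipping every component.

Counted with multiplicity, the points $a^{[v]}$ for $a\in P_0$ form a set $P_1$ of size $2n$. This set is digital and is a union of $2^d$ scrambled copies of $P_0$. Hence it is a $(q+1,m+1,d)$-net.

DEFINITION 3. Given signs $\xi_a$ for $a\in P_0$, the *half fold* $P_\xi$ consists of the $n$ points $a^{[v]}$ with $(-1)^{|v|}=\xi_a$.

LEMMA 2. *Every half fold is a $(q,m,d)$-net. For every $\Pi$ and every product function $g(x)=\prod_jg_j(x^j)$,*
$$
\frac1n\sum_{x\in P_\xi}g(\Pi x)=\frac1{2n}\sum_{x\in P_1}g(\Pi x)+\frac1{2n}\sum_{a\in P_0}\xi_a\prod_{j=1}^d\bigl(g_j(\pi_ja^j)-g_j(\pi_j\bar a^j)\bigr).\tag{4}
$$

PROOF. Equation (4) follows by writing the parity condition as $(1+\xi_a(-1)^{|v|})/2$. Now let $\Pi$ be the identity, and let $g$ be the indicator of a box of shape $\kappa$ with $|\kappa|\le m-q$. Since $\sum_j(\ell_j+1)>m-q$, some $k_j\le\ell_j$. The $j$th factor in (4) then vanishes, so $P_\xi$ and $P_1$ place the same fraction of their points in the box. □

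**4. A lower bound for every scramble.** We apply (4) to $M$ bump functions at once. The second term gives a noise vector with $M$ independent components. We will show that $\Pi$ has too little freedom to cancel it, and that moves within cells are too small to do so.

Fix an infinitely differentiable $\varphi$ that is supported inside $(0,1)$, is symmetric about $1/2$, and has $\varphi(x)=x$ on $[1/4,3/8]$. For a shape $\rho$, put $\varphi_\tau(x)=\prod_j\varphi(2^{\rho_j}x^j-t_j)$. Fix a small $\delta>0$. We treat two cases together.

- In the *plain* case, $\rho_j=\lceil(1/(3d-2)+\delta)m\rceil$ for all $j$, and $g_\tau=\varphi_\tau$.
- In the *folded* case, $\rho_1=r_1$, $\rho_j=\lceil(1/(3d)+\delta)m\rceil$ for $j\ge2$, and $g_\tau=\tilde\varphi_\tau$.

Put $M=2^{|\rho|}$, $R=R_\rho=2^{\rho_1}$ and $\sigma=M^{1/2}n^{-3/2}$. For small enough $\delta$, both cases satisfy
$$
\rho_j+3\le\ell_j,\qquad n^{1/d+\delta}\lesssim M\lesssim n^{3/4},\qquad nR^2/M^3\lesssim n^{-3\delta}.\tag{5}
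$$
In both cases $g_\tau=\prod_jg_{j,t_j}$, where $g_{j,t}$ is a bounded multiple of an atom on interval $t$ of level $\rho_j$. In the folded case, $F_{r_1}$ leaves the first factor unchanged because $\varphi$ is symmetric.

By (4), the integration errors of $\Pi P_\xi$ for the functions $g_\tau$ form the vector $U(\Pi)+Z(\Pi)\in\mathbb R^M$, where
$$
U_\tau(\Pi)=\frac1{2n}\sum_{x\in P_1}g_\tau(\Pi x)-\int g_\tau,\qquad Z_\tau(\Pi)=\sum_{a\in P_0}\xi_ab_{\tau a}(\Pi),
$$
and
$$
b_{\tau a}(\Pi)=\frac1{2n}\prod_{j=1}^d\bigl(g_{j,t_j}(\pi_ja^j)-g_{j,t_j}(\pi_j\bar a^j)\bigr).\tag{6}
$$

The vector $U(\Pi)$ does not depend on $\xi$. Because $P_1$ is digital, $U(\Pi)$ is close to a tensor of low rank, whatever $\Pi$ may be. The next lemma uses this.

LEMMA 3. *There is a set $\mathcal U\subset\mathbb R^M$ with $\log|\mathcal U|=o(M)$ such that, uniformly in $\Pi$, the vector $U(\Pi)$ is within distance $o(\sigma\sqrt M)$ of $\mathcal U$.*

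PROOF. The functions $h_{j,t}=g_{j,t}\circ\pi_j$ are again bounded multiples of atoms of level $\rho_j$. With $h_\tau=\prod_jh_{j,t_j}$,
$$
U_\tau(\Pi)=\sum_{\kappa\ne0}\frac1{2n}\sum_{x\in P_1}\Delta_\kappa h_\tau(x).
$$
Let $K$ be the least integer with $2^K\ge n^\delta/\sigma$, so that $m<K\lesssim m$. By (3), the terms with $|\kappa|>K$ sum to $O(m^d2^{-K})=o(\sigma)$.

Expand the remaining terms in Walsh functions $w=\prod_jw_j(x^j)$. Since $P_1$ is digital, each $w$ has average 0 or 1 over $P_1$. The Walsh functions that are constant on boxes of shape $\kappa$ sum to $2^{|\kappa|}1_{\mathbb B_{\kappa,0}}$. By the net property, at most $\max(1,2^{|\kappa|-m+q})$ of them have average 1. The terms with $0<|\kappa|\le K$ therefore sum to
$$
\sum_{w\in\mathcal W}\prod_{j=1}^d\langle h_{j,t_j},w_j\rangle,\tag{7}
$$
where $\mathcal W$ depends on neither $\Pi$ nor $\tau$, and
$$
|\mathcal W|\lesssim m^d2^K/n\lesssim m^dn^\delta(n/M)^{1/2}.
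$$

All $M$ values in (7) are determined by at most $dR|\mathcal W|$ bounded numbers $\langle h_{j,t},w_j\rangle$. By (5), $R|\mathcal W|\lesssim m^dn^{-\delta/2}M$. Round each of these numbers to a multiple of $n^{-3}$. This changes (7) by $O(|\mathcal W|n^{-3})=o(\sigma)$. Let $\mathcal U$ be the set of vectors obtained. Then $\log|\mathcal U|\lesssim m^{d+1}n^{-\delta/2}M$. □

From now on the $\xi_a$ are independent uniform signs.

LEMMA 4. *There is a constant $c>0$ such that, for each fixed $\Pi$ and $z\in\mathbb R^M$,*
$$
\Pr\bigl(\|z+Z(\Pi)\|\le c\sigma\sqrt M\bigr)\le e^{-M/2}.
$$

PROOF. The values $\pi_ja^j$ and $\pi_j\bar a^j$ lie in opposite halves of one interval of level $\ell_j$. Hence $b_{\tau a}=0$ unless $\Pi a\in\mathbb B_{\rho,\tau}$. It follows that the components of $Z(\Pi)$ are independent.

Fix $\tau$, and consider the smaller box $\prod_j2^{-\rho_j}[t_j+1/4,t_j+3/8)$. It contains $8^{-d}2^{m_0}/M$ points $\Pi a$. For such a point, if $j\ge2$ in the folded case, the $j$th factor in (6) has magnitude exactly $2^{\rho_j-r_j}=2^{\rho_j-\ell_j-1}$. Every other factor has magnitude $2^{\rho_j}|\pi_ja^j-\pi_j\bar a^j|$.

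Fix an integer $k$ with $2^k\ge4d$. For each factor $j$ of the second kind, discard the points for which $\pi_ja^j$ lies in one of the two intervals of level $\ell_j+k$ that adjoin the midpoint of its interval of level $\ell_j$. The discarded region is a union of boxes whose levels sum to
$$
|\rho|-\rho_j+\ell_j+O(1)\le(1/3+1/d+d\delta)m+O(1)<m-q.
$$
It therefore holds a fraction $2^{1-k}\le1/(2d)$ of the points under consideration.

At least half of the points survive. For these, factor $j$ has magnitude at least $2^{\rho_j-\ell_j-k}$ for every $j$. Since $|\ell|=m+O(1)$, we conclude that for some $c_1>0$, at least $c_1n/M$ coefficients satisfy $|b_{\tau a}|\ge c_1M/n^2$.

Now $(M/n^2)(n/M)^{1/2}=\sigma$ and $n/M\to\infty$. Erdős' inequality then gives a constant $c>0$ with $\Pr(|z_\tau+Z_\tau|\le2c\sigma)\le1/4$. If $\|z+Z\|\le c\sigma\sqrt M$, then at least $3M/4$ of these independent events occur. Hoeffding's inequality completes the proof. □

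LEMMA 5. *With probability tending to one, $\|U(\Pi)+Z(\Pi)\|\ge c\sigma\sqrt M/2$ for all $\Pi$ simultaneously.*

PROOF. Let $\Pi_k$ agree with $\Pi$ on the first $k$ digits of every component and leave the other digits unchanged. There are at most $2^{d2^k}$ such maps. Put $k_0=\lceil(1/d+\delta/2)m\rceil$. Then $2^{k_0}=o(M)$ and $2^{\ell_1-k_0}=o(1)$. By Lemmas 3 and 4 and a union bound, with probability tending to one,
$$
\|z+Z(\Pi_{k_0})\|>c\sigma\sqrt M\quad\text{for all }z\in\mathcal U\text{ and all }\Pi.\tag{8}
$$

It remains to control the later digits. Let $k_0\le k<m$. The $j$th factor in (6) is $O(2^{\rho_j-\ell_j})$, and it changes by $O(2^{\rho_j-k})$ when $\Pi_k$ is replaced by $\Pi_{k+1}$. Since $\ell_1=\max_j\ell_j$,
$$
|b_{\tau a}(\Pi_{k+1})-b_{\tau a}(\Pi_k)|\lesssim2^{\ell_1-k}M/n^2.
$$
The difference vanishes unless $\Pi_ka\in\mathbb B_{\rho,\tau}$, which holds for at most $n/M$ points $a$. Thus $Z(\Pi_{k+1})-Z(\Pi_k)$ has independent components. Each is a linear combination of signs with variance at most $\sigma_k^2$, where $\sigma_k=C2^{\ell_1-k}\sigma$. The exponential moment bound in Section 2.4 gives
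$$
\Pr\bigl(\|Z(\Pi_{k+1})-Z(\Pi_k)\|^2>4\sigma_k^2(M+d2^{k+1})\bigr)\le2^{M/2}e^{-M-d2^{k+1}}.
$$
Sum over $k$ and over the choices of $\Pi_{k+1}$. With probability at least $1-me^{-M/2}$, every $\Pi$ satisfies
$$
\|Z(\Pi)-Z(\Pi_{k_0})\|\lesssim\sigma\sum_{k\ge k_0}2^{\ell_1-k}\bigl(\sqrt M+2^{k/2}\bigr)=o(\sigma\sqrt M).
$$
Together with (8) and Lemma 3, this proves the result. □

THEOREM 1. *For each $d\ge2$ there is a $q(d)$ with the following property. Fix integers $q\ge q(d)$ and $\alpha\ge2$, and fix $\varepsilon>0$. For all large $m$, there is a $(q,m,d)$-net in base 2 such that every scramble of it, unbiased or not, has*
$$
\sup_{\|f\|_{\alpha,\infty}\le1}\mathrm{RMS}(\hat I-I)\ge n^{-3/2-(\alpha-1)d/(3d-2)-\varepsilon}
$$
*and*
$$
\sup_{\|f\|_{\alpha,\infty}\le1}\mathrm{RMS}(\tilde I-I)\ge n^{-3/2-(\alpha-1)(d+2)/(3d)-\varepsilon}.
$$

PROOF. Take $P_0$ to be a Sobol' net. Choose $\xi$ so that the conclusion of Lemma 5 holds in both the plain and the folded case. Moving the points of $\Pi P_\xi$ within their cells changes the error for $g_\tau$ by at most a constant times
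$$
\frac1M\cdot\frac Rn=\sigma\Bigl(\frac{nR^2}{M^3}\Bigr)^{1/2}=o(\sigma).
$$
Hence the errors $e_\tau$ for the functions $g_\tau$ satisfy
$$
\sum_\tau e_\tau^2\gtrsim M\sigma^2=M^2n^{-3}\tag{9}
$$
on every scrambled copy of $P_\xi$.

Given a scramble, let $f=\sum_\tau\pm\varphi_\tau$ with independent uniform signs. The mean squared error, averaged over these signs, is $E\sum_\tau e_\tau^2$. Some choice of signs therefore has RMSE $\gtrsim Mn^{-3/2}$. The bumps have disjoint supports, so $\|f\|_{\alpha,\infty}\lesssim M^\alpha$. The supremum is thus $\gtrsim M^{1-\alpha}n^{-3/2}$.

Finally, $M\lesssim n^{d/(3d-2)+d\delta}$ in the plain case and $M\lesssim n^{(d+2)/(3d)+d\delta}$ in the folded case. Take $\delta$ small enough. □

REMARK 1. The repeated coordinate values in $P_\xi$ play no role. With $P_0$ a Sobol' net, each projection of $P_\xi$ has $2^{d-1}$ points in every interval of level $m_0$. Resetting digits $m_0+1,\dots,m$ puts one point in every interval of level $m$. This moves the scrambled points by $O(1/n)$, which the proof allows.

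REMARK 2. Theorem 1 extends to the median of an odd number $K=O(\log n)$ of scrambled estimates. Use standard normal coefficients for $f$ in place of signs. By (9), with probability at least $1/2$, all $K$ errors are $\gtrsim Mn^{-3/2}/K$ in magnitude and all coefficients are at most $m$ in magnitude. Only logarithmic factors are lost.

**5. Piecewise polynomials under nested uniform scrambling.** Our scrambles treat the first $m$ digits in the usual way and use only the later digits to cancel error. This section gives the estimates needed for the first $m$ digits.

Fix any $(q,m,d)$-net. Let $\Pi$ be uniformly distributed and let $C_i$ be the cell of $\Pi a_i$. Each $C_i$ is uniform over all cells. Write $\bar g$ for the function obtained by averaging $g$ over cells, and put
$$
\mathcal E(g)=\frac1n\sum_i\bar g(C_i)-\int g.
$$

For nonrandom $Y$, write $X\prec Y$ if, for all $p<\infty$ and $\eta>0$,
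$$
(E|X|^p)^{1/p}\le C_{p,\eta}\,n^\eta Y,
$$
with $C_{p,\eta}$ depending otherwise only on the fixed parameters. Here $X$ may be nonrandom. By Hölder's inequality, such bounds can be multiplied. They also survive taking a maximum of $n^{O(1)}$ variables, or conditioning on an event of probability $n^{-O(1)}$. They imply that $\Pr(|X|>n^\eta Y)=O(n^{-N})$ for every $N$.

LEMMA 6. *Let $g$ be nonrandom with $|g|\lesssim G$, where $G$ is constant on boxes of shape $\rho$. Then*
$$
\mathrm{RMS}(\mathcal E(g))\prec n^{-1/2}\|G\|.\tag{10}
$$
*If $g$ is regular of shape $\rho$ with envelope $G$, then also*
$$
\mathrm{RMS}(\mathcal E(g))\prec n^{-3/2}2^{|\rho|}\|G\|.\tag{11}
$$
*If $|\rho|\le m-q$, then both bounds hold with $\mathcal E(g)$ in place of its RMS.*

PROOF. The error $\mathcal E(g)$ is the sum of $n^{-1}\sum_i\Delta_\kappa g(\Pi a_i)$ over those $\kappa\in\{0,\dots,m\}^d$ with $|\kappa|>m-q$. For each such $\kappa$ we have $|\Delta_\kappa g|\lesssim\beta A_{\kappa^-}G$ with $\beta=1$. In the regular case, (2) also allows $\beta=2^{|\rho|}/n$.

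Condition on the action of each $\pi_j$ on the first $k_j^-$ digits. Then $\sum_i\Delta_\kappa g(\Pi a_i)$ is a polynomial of degree at most $d$ in the independent signs that govern digits $k_j$. Each box of shape $\kappa^-$ contributes one monomial, different boxes contribute different monomials, and each box holds at most $2^{q+d}$ points. By Bonami's inequality, the conditional $L^p$ norm is at most
$$
C_p\,\beta\Bigl(\sum_i(A_{\kappa^-}G)(\Pi a_i)^2\Bigr)^{1/2}.
$$
The sum in parentheses has mean at most $n\|G\|^2$. If $|\rho|\le m-q$, it equals its mean by the net property. Summing over the $O(m^d)$ values of $\kappa$ completes the proof. □

5.1. *Spline spaces.* Again we treat two cases together.

- In the *plain* case, $\alpha\ge2$, $f^*=f$ and $s=(0,\dots,0)$.
- In the *folded* case, $\alpha=2$, $f^*=\tilde f$ and $s=(r_1,\dots,r_d)$.

Call the boxes of shape $s$ *blocks*. Derivatives are always taken within blocks, and "blockwise $H^1$" means that the gradient is square integrable on each block.

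Let $\mathcal P_k$ be the univariate functions that are polynomials of degree below $\alpha$ on each interval of level $k$. For coordinate $j$ and $k\le s_j$, put $T_k=A_{s_j}\mathcal P_k$. For $k>s_j$, let $T_k$ consist of the members of $\mathcal P_k$ that are continuous within each interval of level $s_j$. These spaces are nested and their union is dense in $L^2$.

Put $W_0=T_0$ and $W_k=T_k\ominus T_{k-1}$. Let $Q_\rho$ be the orthogonal projection on the tensor product $W_\rho$, which has dimension $O(2^{|\rho|})$. If $\rho\le s$ componentwise, then the members of $W_\rho$ are constant on blocks. Otherwise we can choose $j=j(\rho)$ with $\rho_j>s_j$ and $2^{\rho_j}=R_\rho$, because the components of $s$ differ by at most one.

LEMMA 7. (i) *If $f$ is $\alpha$-smooth, then $\|Q_\rho f^*\|\lesssim2^{-\alpha|\rho|}\|f\|_{\alpha,2}$.*

(ii) *If $g\in W_\rho$, then $g$ and $\partial_jg$ are regular of shape $\rho$, with envelopes of norm $O(\|g\|)$ and $O(2^{\rho_j}\|g\|)$ respectively.*

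(iii) *Let $\rho\not\le s$ and $j=j(\rho)$. There is a linear map $\phi\mapsto u_\phi$ on $W_\rho$ such that*
$$
\int u_\phi\,\partial_jg=\langle\phi,g\rangle
$$
*for all blockwise $H^1$ functions $g$. Each $u_\phi$ is regular of shape $\rho$, with an envelope $G_\phi$ of norm $O(\|\phi\|/R_\rho)$. For an orthonormal basis $\phi_k$ of $W_\rho$, we have $\sum_kG_{\phi_k}^2\lesssim2^{|\rho|}/R_\rho^2$ pointwise.*

PROOF. For (i), it suffices to prove the univariate bound and apply it in each variable. Levels $k\le1$ are trivial. For $k\ge2$, let $p\in\mathcal P_{k-1}$ be the continuous interpolant of $f$ at equispaced nodes, so that $\|f-p\|\lesssim2^{-\alpha k}\|f^{(\alpha)}\|$. In the plain case $p\in T_{k-1}$.

In the folded case $F_{s_j}p\in T_{k-1}$. This is clear if $k-1>s_j$. Otherwise $p$ is linear on intervals of level $s_j$, so $F_{s_j}p=A_{s_j}p$. Since $F_{s_j}$ is a contraction in $L^2$, (i) follows.

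For (iii), let $u_\phi$ be minus the integral of $\phi$ in coordinate $j$ from 0 to $x^j$. In that coordinate $\phi$ is orthogonal to the step functions of level $s_j$, so $u_\phi$ vanishes at multiples of $2^{-s_j}$. Integration by parts gives the identity. In one variable, take $g$ to be an antiderivative of $u_\phi$. Then
$$
\|u_\phi\|^2=\langle\phi,g\rangle\le\|\phi\|\operatorname{dist}(g,T_{\rho_j-1})\lesssim2^{-\rho_j}\|\phi\|\,\|u_\phi\|.
$$
The last step uses linear interpolation, or the approximation $A_{s_j}g$ if $\rho_j-1=s_j$. Integrating over the other variables gives $\|u_\phi\|\lesssim\|\phi\|/R_\rho$.

It remains to find the envelopes. On a box of shape $\rho$, each of the functions $h=g$, $\partial_jg$ and $u_\phi$ lies in a tensor product of spaces of bounded dimension. Each factor is a space of polynomials, or the span of the constants and a linear staircase with at least two steps. For the uniform distribution on its interval, each factor has an orthonormal basis of bounded multiples of atoms. We may take the Legendre polynomials, or 1 and the normalized centered staircase.

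Hence $(A_\rho h^2)^{1/2}$ is an envelope for $h$, and its norm is $\|h\|$. Part (ii) now follows from the polynomial inequality $\|\partial_jg\|\lesssim2^{\rho_j}\|g\|$. Finally, for a box $B$ of shape $\rho$, the map $\phi\mapsto1_Bu_\phi$ has rank $O(1)$ and norm $O(1/R_\rho)$. Therefore
$$
\sum_kG_{\phi_k}(B)^2=2^{|\rho|}\sum_k\|1_Bu_{\phi_k}\|^2\lesssim2^{|\rho|}/R_\rho^2.\qquad\square
$$

Taking $\phi=Q_\rho g$ in (iii) gives
$$
R_\rho\|Q_\rho g\|\lesssim\|\nabla g\|\qquad(\rho\not\le s).\tag{12}
$$

**6. Variance for tilted scrambles.** Put $\gamma=d/(3d-2)$ in the plain case and $\gamma=\min\{1/2,(d+2)/(3d)\}$ in the folded case. Fix a small $\delta>0$. In this section,
$$
M=n^{\gamma-\delta},\qquad\Lambda=\{\rho\not\le s:2^{|\rho|}\le M\},\qquad V=\bigoplus_{\rho\in\Lambda}W_\rho,\qquad L=\max_{\rho\in\Lambda}\frac{2^{|\rho|}}{R_\rho},
$$
with $L=1$ if $\Lambda$ is empty. For nonempty $\Lambda$, we have $L\le M^{1-1/d}$ in the plain case and $L\lesssim Mn^{-1/d}$ in the folded case. Consequently
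$$
M\le n^{1/2-\delta},\qquad ML^2\lesssim n^{1-2\delta}.\tag{13}
$$
The second inequality is the reverse of the last condition in (5). It says that moves within cells are large enough to correct the error on $V$.

The construction has two steps. First we tilt the distribution of each point within its cell, to cancel the error on $V$ caused by $\Pi$. Then we couple the points so that their own sampling errors on $V$ cancel.

6.1. *Tilts.* Let $C$ be a dyadic cube inside a cell, with side $h$ and center $c$. For $\theta\in\mathbb R^d$, let $p_{C,\theta}$ have density
$$
1+\frac4h\sum_{j=1}^d\theta^j\operatorname{sgn}(x^j-c^j)
$$
relative to the uniform distribution on $C$. If $|\theta|_\infty\le h/(4d)$, this is a probability density bounded by 2. Integration by parts gives
$$
\int g\,dp_{C,\theta}=\operatorname{avg}_Cg+\theta\cdot Dg(C),
$$
where $D_jg(C)$ is the average of $\partial_jg$ over $C$ with a triangular weight in $x^j$. Without an argument, $Dg$ denotes the step function whose value on each cell $C$ is $Dg(C)$.

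Tilts $\theta_1,\dots,\theta_n$ change the error $\mathcal E(g)$ to
$$
\mathcal E_\theta(g)=\mathcal E(g)+\frac1n\sum_i\theta_i\cdot Dg(C_i).
$$

LEMMA 8. *There are tilts $\theta_i$, depending on $\Pi$, with $|\theta_i|_\infty\le1/(8dn)$, such that $n^{-1}\sum_iEp_{C_i,\theta_i}$ is the $U[0,1)^d$ distribution and, for all $\alpha$-smooth $f$,*
$$
\mathrm{RMS}(\mathcal E_\theta(f^*))\prec n^{-3/2}M^{1-\alpha}\|f\|_{\alpha,2}.
$$

PROOF. *Centered tilts.* For $z\in V$, define the vector field
$$
v_z=\sum_{\rho\in\Lambda}u_{Q_\rho z}\,\mathbf e_{j(\rho)},
$$
where $\mathbf e_j$ is the $j$th unit vector. By Lemma 7, $\int v_z\cdot\nabla g=\langle z,g\rangle$.

Now let $z$ be a function of $\Pi$, and let $i^*$ be an independent uniform index. Define a nonrandom step function $b_z$ and tilts $\theta_i(z)$ by
$$
b_z(C)=E\bigl(\bar v_z(C)\mid C_{i^*}=C\bigr),\qquad\theta_i(z)=\bar v_z(C_i)-b_z(C_i).
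$$
These tilts are linear in $z$. They satisfy the uniformity requirement for every $z$, because $p_{C,\theta}$ is affine in $\theta$ and $E(\theta_{i^*}\mid C_{i^*})=0$.

Put
$$
Y_z(g)=\mathcal E(\bar v_z\cdot Dg)+\int v_z\cdot(Dg-\nabla g).
$$
Then $n^{-1}\sum_i(\bar v_z\cdot Dg)(C_i)=\langle z,g\rangle+Y_z(g)$, and the mean of this quantity is $\int b_z\cdot Dg$. Therefore
$$
\frac1n\sum_i\theta_i(z)\cdot Dg(C_i)=\langle z-Ez,g\rangle+K_z(g),\tag{14}
$$
where
$$
K_z(g)=Y_z(g)-EY_z(g)-\mathcal E(b_z\cdot Dg)
$$
has mean zero.

*Bounds on the remainder.* Say that $z$ has *size* $\lambda$ if $\langle z,g\rangle\prec\lambda R_\rho\|g\|$ for all $\rho\in\Lambda$ and all nonrandom $g\in W_\rho$. Put
$$
\|z\|_*=\max_{\rho\in\Lambda}\frac{\|Q_\rho z\|}{2^{|\rho|/2}R_\rho}.
$$
If $z$ has size $\lambda$, then
$$
\|z\|_*\prec\lambda,\qquad\max_C|\bar v_z(C)|\prec\lambda\sqrt M,\qquad\max_C|b_z(C)|\prec\lambda\sqrt M.\tag{15}
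$$
The first bound follows by summing over an orthonormal basis $\phi_k$ of $W_\rho$. For the second, write $\bar u_{Q_\rho z}(C)=\langle z,\sum_k\bar u_{\phi_k}(C)\phi_k\rangle$ and use the last part of Lemma 7. The third follows because $\Pr(C_{i^*}=C)=n^{-d}$.

Let $g\in W_{\rho'}$ with $|\rho'|\le m$. For $\rho\in\Lambda$ and $j=j(\rho)$, put
$$
S_\rho(g)=\Bigl(\sum_k\mathcal E(\bar u_{\phi_k}D_jg)^2\Bigr)^{1/2}.
$$
The functions $\bar u_{\phi_k}D_jg$ are regular of shape $\rho\vee\rho'$. By Lemma 7, the squared norms of their envelopes sum to $O(2^{|\rho|}R_\rho^{-2}4^{\rho'_j}\|g\|^2)$. The oscillation bound on cells gives $\|Dg-\nabla g\|\lesssim R_{\rho'}^2\|g\|/n$. By the Cauchy–Schwarz inequality,
$$
|Y_z(g)|\lesssim\|z\|_*X(g),\qquad X(g)=\sum_{\rho\in\Lambda}2^{|\rho|/2}\Bigl(R_\rho S_\rho(g)+\frac{R_{\rho'}^2\|g\|}n\Bigr).\tag{16}
$$
This holds for each $\Pi$, so no independence between $z$ and $\mathcal E$ is needed.

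If $\rho'\in\Lambda$, then $2^{|\rho\vee\rho'|}\le M^2\le2^{m-q}$. Hence (10) holds for all moments, and
$$
X(g)\prec\bigl(Mn^{-1/2}+M^{3/2}n^{-1}\bigr)R_{\rho'}\|g\|\lesssim n^{-\delta}R_{\rho'}\|g\|.
$$
If $z$ has size $\lambda$, then (10) and (15) also give $\mathcal E(b_z\cdot Dg)\prec\lambda(M/n)^{1/2}R_{\rho'}\|g\|$. Thus
$$
K_z(g)\prec n^{-\delta}\lambda R_{\rho'}\|g\|\qquad(\rho'\in\Lambda).\tag{17}
$$

If instead $M<2^{|\rho'|}\le n$, then $\max(\rho_j,\rho'_j)\le|\rho'|$, and so
$$
|\rho\vee\rho'|+\rho'_j\le|\rho|-\rho_j+2|\rho'|.
$$
Now (11) and (13) give
$$
\mathrm{RMS}(X(g))\prec\bigl(MLn^{-3/2}+M^{1/2}n^{-1}\bigr)4^{|\rho'|}\|g\|\lesssim M^{1/2}n^{-1}4^{|\rho'|}\|g\|.\tag{18}
$$

*Iteration.* Define random elements $z_0,z_1,\dots$ of $V$ by
$$
\langle z_0,g\rangle=-\mathcal E(g),\qquad\langle z_{l+1},g\rangle=-K_{z_l}(g)\qquad(g\in V).
$$
They all have mean zero. By Lemma 6, $z_0$ has size $\lambda_0=Ln^{-3/2}$. By (13), $\lambda_0\sqrt M\lesssim n^{-1-\delta}$. By (17), $z_l$ has size $\lambda_0n^{-l\delta}$ for each fixed $l$.

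Fix an integer $l_0\ge\alpha/\delta$ and put $z=\sum_{l<l_0}z_l$. The sum of the equations (14) telescopes, so
$$
\mathcal E_{\theta(z)}(g)=-\langle z_{l_0},g\rangle\qquad(g\in V).\tag{19}
$$

We truncate to make the tilts bounded. Put $z'=z$ if $\|z\|_*\le n^{\delta/2}\lambda_0$ and $\max_C|\bar v_z(C)|\le n^{\delta/2}\lambda_0\sqrt M$. Otherwise put $z'=0$. By (15), the second alternative has probability $O(n^{-N})$ for every $N$. Hence $z'$ has size $\lambda_0$, and $z-z'$ has size $n^{-N}$ for every $N$. We take $\theta_i=\theta_i(z')$. Then $|\theta_i|_\infty\lesssim n^{-1-\delta/2}$ for every $\Pi$, which gives the required bound.

*The error.* Let $g\in W_{\rho'}$. The following cases cover all $\rho'$.

- If $\rho'\le s$, then $g$ is constant on blocks and $\mathcal E_\theta(g)=0$.
- If $\rho'\in\Lambda$, then $\mathcal E_\theta(g)\prec n^{-\alpha}\|g\|$. This follows from (19), together with (14) and (17) applied to $z-z'$.
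- If $M<2^{|\rho'|}\le n$, then $g\perp V$, so $\mathcal E_\theta(g)=\mathcal E(g)+K_{z'}(g)$. Apply (11) to $\mathcal E(g)$, apply (10) to $\mathcal E(b_{z'}\cdot Dg)$, and apply (16) and (18) to $Y_{z'}(g)$. The result is
$$
\mathrm{RMS}(\mathcal E_\theta(g))\prec\bigl(n^{-3/2}2^{|\rho'|}+n^{-2}4^{|\rho'|}\bigr)\|g\|.
$$
- If $2^{|\rho'|}>n$, then $\mathrm{RMS}(\mathcal E_\theta(g))\lesssim\|g\|$, because the tilted densities are bounded by 2.

Take $g=Q_{\rho'}f^*$ and sum over $\rho'$, using Lemma 7(i). This gives
$$
\mathrm{RMS}(\mathcal E_\theta(f^*))\prec\bigl(n^{-3/2}M^{1-\alpha}+n^{-2}M^{2-\alpha}+n^{-\alpha}\bigr)\|f\|_{\alpha,2}.
$$
The first term is the largest, since $M\le n^{1/2}$ and $\alpha\ge2$. □

6.2. *Coupling the later digits.* Independent draws from the tilted distributions would add variance of order $n^{-3}$. To avoid this we split the points into two groups, which reveal their digits in turn. Each group offsets the error just made by the other.

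LEMMA 9. *Fix $N\ge1$. Let $C_1,\dots,C_n$ be the cells of a $(q,m,d)$-net, and let $|\theta_i|_\infty\le1/(8dn)$. There is a joint distribution with marginals $x_i\sim p_{C_i,\theta_i}$ such that*
$$
\operatorname{Var}\Bigl(\frac1n\sum_ig(x_i)\Bigr)\lesssim n^{-N}\|\nabla g\|^2\qquad(g\in V),
$$
*and, for every blockwise $H^1$ function $w$,*
$$
\operatorname{Var}\Bigl(\frac1n\sum_iw(x_i)\Bigr)\lesssim n^{-4}\sum_i\operatorname{avg}_{C_i}|\nabla w|^2.
$$

PROOF. *Two groups.* By (12), $\|\nabla g\|$ is a Hilbert norm on $V$. Let $g\in V$ have $\|\nabla g\|=1$. Each $\partial_jQ_\rho g$ is regular with an envelope of norm $O(1)$, and that envelope is $O(\sqrt M)$ pointwise. Hence $\sup|\nabla g|\prec\sqrt M$, and the oscillation of $\nabla g$ on a cell is $\prec M^{3/2}/n\le n^{-1/4}$.

Let $c_i$ be the center of $C_i$. Applying (3) to the products $\partial_jQ_\rho g\,\partial_jQ_{\rho'}g$ gives
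$$
\Bigl|\frac1n\sum_i|\nabla g(c_i)|^2-1\Bigr|\prec\frac{M^2}n\le n^{-2\delta}.
$$
The quadratic forms $g\mapsto|\nabla g(c_i)|^2/n$ on $V$ have rank at most $d$ and norm $\prec M/n$. Their sum with independent random signs has expected squared Hilbert–Schmidt norm $\prec M^2/n$. We can therefore split the indices into two groups, each of which contributes $1/2+o(1)$ to the sum above, uniformly in $g$.

Using the oscillation bound, we find that for either group $\mathcal I$, any dyadic cubes $C'_i\subseteq C_i$ and all $g\in V$,
$$
\frac1n\sum_{i\in\mathcal I}|Dg(C'_i)|^2\ge\frac14\|\nabla g\|^2,\qquad\frac1n\sum_{i=1}^n\sup_{C_i}|\nabla g|^2\le2\|\nabla g\|^2.\tag{20}
$$

*One turn.* Each point carries a distribution $p_i=p_{C'_i,\theta'_i}$, starting from $p_{C_i,\theta_i}$. Put $\Phi(w)=n^{-1}\sum_i\int w\,dp_i$. The groups alternate between being active and passive. Let the active cubes have side $h$, so that the passive cubes have side $h'\in\{h,h/2\}$. At the start of each turn, the active tilts will be at most $h/(4d)$ and the passive tilts at most $h'/(8d)$, in the maximum norm. All expectations within a turn are conditional on the past.

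Each active point independently chooses one of the $2^d$ subcubes of side $h/2$, using its $p_i$-probabilities. Its distribution becomes uniform on that subcube, with tilt zero. This changes $\Phi(w)$ by a quantity $Z(w)$ of mean zero. Put
$$
[g,w]=\frac1n\sum_{i\text{ passive}}Dg(C'_i)\cdot Dw(C'_i).
$$
By (20), there is a unique $\psi\in V$ with $[\psi,g]=-Z(g)$ for all $g\in V$. For passive $i$, put $\zeta_i=D\psi(C'_i)$, which has mean zero.

Let $\mathcal G$ be the event that all $|\zeta_i|_\infty\le h'/(16d)$. Add $\zeta_i1_{\mathcal G}-E(\zeta_i1_{\mathcal G})$ to each passive tilt. The addition is at most $h'/(8d)$, so the bounds on the tilts hold for the next turn. Every $p_i$ is a martingale.

By Hoeffding's inequality and (20), $Z(g)\prec hn^{-1/2}\|\nabla g\|$ for $g\in V$. Each component of $\zeta_i$ equals $-Z(g)$, where $g\in V$ represents the functional $D_j(\cdot)(C'_i)$ in the inner product $[\cdot,\cdot]$. This $g$ is determined by the past, and
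$$
\tfrac14\|\nabla g\|^2\le[g,g]=D_jg(C'_i)\prec\sqrt M\,\|\nabla g\|.
$$
Thus $\max_i|\zeta_i|\prec h(M/n)^{1/2}\le hn^{-1/4}$. It follows that $\mathcal G$ fails with probability smaller than every power of $1/n$. The largest difference between an actual addition and the corresponding $\zeta_i$ therefore has RMS $O(hn^{-N})$.

*Variance of one turn.* For $g\in V$, adding the $\zeta_i$ would cancel $Z(g)$ exactly. So the increment of $\Phi(g)$ has RMS $O(hn^{-N}\|\nabla g\|)$.

For general $w$, put $H=n^{-1}\sum_i\operatorname{avg}_{C'_i}|\nabla w|^2$, using the cubes at the start of the turn. Let $g_w$ be the projection of $w$ on $V$ with respect to $[\cdot,\cdot]$. Then $\|\nabla g_w\|^2\le4[w,w]\lesssim H$. Up to a term of RMS $O(hn^{-N}H^{1/2})$, the increment of $\Phi(w)$ is
$$
Z(w)+[\psi,w]=Z(w)-Z(g_w).
$$
By independence, Poincaré's inequality on the active cubes and (20), both terms have variance $O(h^2H/n)$.

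Since $p_i$ is a martingale, $C'_i$ equals a given cube of its size with that cube's $p_{C_i,\theta_i}$-probability. Taking the unconditional expectation therefore gives
$$
EH\le\frac2n\sum_i\operatorname{avg}_{C_i}|\nabla w|^2.
$$

*Conclusion.* Stop when all sides are at most $n^{-N}$, and draw the $x_i$ independently from their current distributions. The martingale property gives the required marginals. By Poincaré's inequality, the last draw adds variance $O(n^{-2N-1}EH)$. The increments of $\Phi$ are uncorrelated, and the sum of $h^2$ over all turns is $O(n^{-2})$. Adding the variances proves both bounds. □

THEOREM 2. *Fix integers $d\ge2$, $q\ge0$ and $\alpha\ge2$, and fix $\varepsilon>0$. Every $(q,m,d)$-net in base 2 has an unbiased scramble such that, for all $\alpha$-smooth $f$,*
$$
\mathrm{RMS}(\hat I-I)\le C\,n^{-3/2-(\alpha-1)d/(3d-2)+\varepsilon}\|f\|_{\alpha,2}.
$$
*It also has an unbiased scramble such that, for all 2-smooth $f$,*
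$$
\mathrm{RMS}(\tilde I-I)\le C\,n^{-\min\{2,\;11/6+2/(3d)\}+\varepsilon}\|f\|_{2,2}.
$$
*The constant $C$ depends only on $d$, $q$, $\alpha$ and $\varepsilon$.*

PROOF. For bounded $m$, use nested uniform scrambling. For large $m$, draw $\Pi$ uniformly and choose the tilts by Lemma 8. Draw the points by Lemma 9 with $N=\alpha+2$, and list them in random order. The result is a scrambled copy of the net. Each listed point is uniform by Lemma 8.

Given $\Pi$, the error has mean $\mathcal E_\theta(f^*)$, which Lemma 8 bounds. For the conditional variance, write $f^*=f_0+g+w$. Here $f_0=\sum_{\rho\le s}Q_\rho f^*$ is constant on blocks, $g$ is the orthogonal projection of $f^*$ on $V$, and $w$ is the remainder. By Lemma 7,
$$
\|\nabla g\|\lesssim\|f\|_{\alpha,2},\qquad\|\nabla w\|\lesssim\sum_{\rho:\,2^{|\rho|}>M}2^{(1-\alpha)|\rho|}\|f\|_{\alpha,2}\prec M^{1-\alpha}\|f\|_{\alpha,2}.
$$
Each $C_i$ is uniform over the cells. By Lemma 9, the expected conditional variance is thus
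$$
O\bigl(n^{-N}\|\nabla g\|^2+n^{-3}\|\nabla w\|^2\bigr)\prec n^{-3}M^{2-2\alpha}\|f\|_{\alpha,2}^2.
$$
Hence the RMSE is $\prec n^{-3/2}M^{1-\alpha}\|f\|_{\alpha,2}$. Since $M=n^{\gamma-\delta}$, both claims follow on taking $\delta$ small enough. □

**7. Discussion.** Theorems 1 and 2 give the exact exponent (1) for scrambling general nets in base 2. They also give the exact exponent for scrambling followed by box folding when $\alpha=2$ and $d\ge4$. For doubly smooth integrands both exponents tend to $11/6$ as $d$ grows. Once the scramble is chosen well, the $2^d$ reflections add only $O(1/d)$ to a gain of about $1/3$.

The dependence of the scramble on the net is essential. Suppose that random nested permutations of all digits are drawn without regard to the net, as in ASM scrambling. Applying them after an independent nested uniform scramble gives another nested uniform scramble. By averaging, for each $f$ and each net there is a scrambled copy of that net on which they do no better than nested uniform scrambling, with or without folding. So ASM scrambling cannot improve on nested uniform scrambling in a guarantee that covers all nets. This argument says nothing about the particular Faure nets used in the experiments of [11].

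Theorem 2 is an existence result. The centering functions $b_z$ are expectations over the whole scramble, and we give no efficient way to compute them. We have treated only base 2, and our results on folding concern only the box fold of [11].

The gap for box folding when $d=2,3$ comes from the restriction $M\le n^{1/2-\delta}$ in (13). The second inequality there would allow $M$ to approach $n^{2/3}$ and $n^{5/9}$ respectively. We expect that the exponents $13/6$ and $37/18$ from Theorem 1 are attainable, but we have not proved this.
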